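# Algebraic Independence of Rough Neurons reveals Analytic Encoding and the Memory Capacity of Trainable Activations

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We prove a regularity theorem for neural networks (NNs) of any width and depth in which every neuron has its own activation function. Suppose that such a network equals a real-analytic function $f$ on an open set. Its activations may be $C^1$, piecewise $C^1$ or differences of convex functions, and those feeding only the output may be arbitrary Borel functions. Then, near every point of a dense open set, the same weights compute $f$ exactly with real-analytic activations. Thus the $C^1$ and analytic forms of Hilbert's superposition problem for functions of one variable and addition are locally equivalent, network by network. It follows that a neuron stores at most one number per order of differentiation. In particular, some analytic functions of two variables are not superpositions of $C^1$ functions of one variable and addition, as Kolmogorov conjectured. It also follows that the least number of neurons needed to encode a given rational polynomial locally is computable. The proof rests on an algebraic independence theorem for non-differentiable functions of transverse features.

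**Introduction**

Each neuron of a Neural Network (NN) applies a function of one variable to a weighted sum of the signals before it. Ng, Luo and Qiu [1] ask for a converse to universal approximation: what does a given set of weights encode, and how much can it hold? They point to the Kolmogorov–Arnold theorem [2, 3] as a reason why composition may overcome the curse of dimensionality. That theorem encodes every continuous function in a network of fixed size, but its activations are very irregular. With analytic activations the situation is different, since the encoded functions obey algebraic differential equations [4, 5]. We show that, for analytic targets, a large class of activations between these two extremes has exactly the same local expressive power as the analytic ones.

Consider a feedforward NN with input $x\in\mathbb R^n$, $n\ge2$, and $N$ neurons:

$$u_i=b_i+\sum_{q=1}^n A_{iq}x_q+\sum_{l<i}W_{il}v_l,\qquad v_i=g_i(u_i),\qquad F=b_0+\sum_{q=1}^n A_{0q}x_q+\sum_{l=1}^N W_{0l}v_l. \tag{1}$$

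We call $w=(A,W,b)$ the weights. Eqn 1 includes multilayer perceptrons, Kolmogorov–Arnold networks, and every finite superposition of functions of one variable and addition.

A function $\phi$ is *strictly differentiable* at $x$ if $\phi(y)-\phi(z)=\nabla\phi(x)\cdot(y-z)+o(|y-z|)$ as $y,z\to x$. Call $\phi$ *tame* on an open set if it is locally Lipschitz and strictly differentiable almost everywhere (a.e.) there. All $C^1$ functions are tame. So are differences of convex functions, including infinite ReLU combinations $\int(s-b)_+\,d\mu(b)$ whose kinks are dense.

We say that the network *encodes* $f$ on a nonempty open set $\Omega\subset\mathbb R^n$ if:

1) $F=f$ on $\Omega$.

2) Every activation $g_i:\mathbb R\to\mathbb R$ is a Borel function.

3) Every weighted input $u_i$ is tame on a dense open subset of $\Omega$.

The main result is Theorem 2. The difficulty is that the activations have at most one derivative, whereas the constraints on $f$ appear at an order that grows with $N$. Theorem 1 will let us assign consistent higher derivatives to activations that have none.

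**Lemma 1 (Transverse features):** *(a) Assumption 3 holds if every activation that feeds another neuron is tame on a dense open subset of $\mathbb R$.*

*(b) Under assumption 3, every ball in $\Omega$ contains a ball $B$ carrying Lipschitz functions $t_1,\dots,t_J$ with the following properties. Their gradients are a.e. nonzero and pairwise linearly independent, and they pull null sets back to null sets. Each $u_i$ is either constant on $B$, or is a Lipschitz function of one $t_j$ and has $\nabla u_i\ne0$ a.e.*

Proof: Let $u$ be tame and nonconstant on a ball. At some point of strict differentiability its gradient is nonzero, say $\partial_1u\ne0$. Near this point, $x\mapsto(u,x_2,\dots,x_n)$ is a small Lipschitz perturbation of an invertible affine map, hence a bi-Lipschitz chart. On a smaller ball, therefore, $u$ is an open map, pulls null sets back to null sets, and has nonzero gradient a.e.

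If $g$ is tame on a dense open set, we may shrink the ball until $u$ maps it into that set. Then $g\circ u$ is tame. If instead $u$ is constant, so is $g\circ u$. Induction along the network proves (a).

For (b), shrink the ball until every $u_i$ is constant or has such a chart. Take two nonconstant ones, $u$ and $u'$. If their gradients are independent at a point where both are strictly differentiable, they are independent a.e. on a small ball around it. Otherwise they are parallel a.e. In the chart of $u$, the Lipschitz function $u'$ then has zero derivative in the last $n-1$ variables, so on a smaller ball it is a Lipschitz function of $u$. Treat all ordered pairs in turn, and choose one $t_j$ from each class of parallel gradients. ∎

Fix $B$ and $t_1,\dots,t_J$. The next lemma is the analytic core of the paper. It applies equally to any subfamily of the $t_j$.

**Lemma 2 (Regularity of determined features):** *Let $E\subset B$ have positive measure, let $c_j:\mathbb R\to\mathbb R^{N_j}$ be Borel, and put $c(x)=(c_j(t_j(x)))_j$. Let $G(x,y_1,\dots,y_J)$ be a vector-valued $C^1$ map with $G(x,c(x))=0$ on $E$, and put $p_j(x)=D_{y_j}G(x,c(x))$. Suppose that there are no $j$ and Borel $h:\mathbb R\to\mathbb R^{N_j}\setminus\{0\}$ for which $p_j(x)h(t_j(x))$ vanishes on a subset of $E$ of positive measure. Then, on some subset of $E$ of positive measure, every $c_j\circ t_j$ agrees with a Lipschitz function of $t_j$.*

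Proof: A Lipschitz function agrees with a $C^1$ function outside a set of arbitrarily small measure [6, 3.1.16], and their gradients agree a.e. where they agree. Using this and Lusin's theorem, we shrink $E$ and assume that $E$ is compact, the $t_j$ are $C^1$, and the $c_j$ are bounded and continuous.

Put the origin at a density point of $E$ where the gradients are nonzero and pairwise independent. Normalize so that $t_j(0)=0$ and $\ell_j=\nabla t_j(0)$ is a unit vector. The function $t_j$ and the orthogonal projection $z$ onto $\ell_j^\perp$ form a $C^1$ chart near $0$. Its inverse satisfies $\chi_j(t,z)=t\ell_j+z+o(|t|+|z|)$. Restrict $E$ to a closed ball about $0$ inside all these charts, and write $E_j(t)=\{z:\chi_j(t,z)\in E\}$.

Call $t$ *degenerate* for $j$ if some unit vector $h$ satisfies $p_j(\chi_j(t,z))h=0$ on a subset of $E_j(t)$ of positive measure. The degenerate values form a null set. Indeed, the measure of this zero set is upper semicontinuous in $(t,h)$, so the pairs for which it is at least $1/k$ form a compact set. If the projection of this set to the $t$-axis had positive measure, the lexicographically least choice $h(t)$ would contradict the hypothesis, by Fubini's theorem.

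*Step 1.* We construct compact sets $T_j\subset\mathbb R$ of positive measure such that, with $E'=E\cap\bigcap_l t_l^{-1}(T_l)$:

- no $t\in T_j$ is degenerate for $j$;
- the map $t\mapsto\mathbf 1_{E_j(t)}$ is continuous from $T_j$ to $L^1$;
- for every $t\in T_j$, the set $\{z\in Q_j:\chi_j(t,z)\in E'\}$ has positive measure.

Here $Q_j$ is the disc $|z|\le\kappa\rho$ in $\ell_j^\perp$, where $\rho$ is small and $0<\kappa\le1/3$ satisfies $|\ell_j\cdot\ell_l|\le1-3\kappa$ for $l\ne j$.

Since $0$ is a density point, $E_j(t)$ fills at least half of $Q_j$ for all $t\in[-\rho,\rho]$ outside a set of measure $o(\rho)$. By Lusin's theorem, we can choose among these values a compact set $T_j$ with the first two properties that still omits only measure $o(\rho)$.

For $l\ne j$ and $|t|\le\rho$, the function $z\mapsto t_l(\chi_j(t,z))$ maps $Q_j$ into $[-\rho,\rho]$. Its gradient is uniformly close to a fixed nonzero vector, the projection of $\ell_l$ onto $\ell_j^\perp$. So it misses $T_l$ only on an $o(1)$ fraction of $Q_j$, uniformly in $t$. This gives the third property for a small $\rho$, which we now fix. In particular, $E'$ has positive measure.

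*Step 2.* It suffices to show that each $c_j$ is Lipschitz on $T_j$. Suppose not. Use the maximum norm on each $\mathbb R^{N_j}$. For every $\lambda\ge1$,

$$M=\max_j\max_{t,t'\in T_j}\big(|c_j(t')-c_j(t)|-\lambda|t'-t|\big)>0.$$

Choose maximizers $j$ and $t<t'$, and put

$$\delta=t'-t,\qquad \Delta=|c_j(t')-c_j(t)|=M+\lambda\delta.$$

Along a sequence $\lambda\to\infty$, the index $j$ is fixed, $t$ and $t'$ tend to some $t_*\in T_j$, and $(c_j(t')-c_j(t))/\Delta$ tends to a unit vector $h$. Also $\Delta\to0$ and $\delta/\Delta\to0$.

For $l\ne j$, define $\phi_l(s)=\min_{s'\in T_l}(c_l(s')+\lambda|s-s'|)$ componentwise, truncated above at $\sup|c_l|$. Put $e_l=(c_l-\phi_l)\mathbf 1_{T_l}$. Then $\phi_l$ is $\lambda$-Lipschitz and bounded independently of $\lambda$, and $|e_l|\le M$. The sum $\hat c_l=\phi_l+e_l$ equals $c_l$ on $T_l$. With $\tau(\sigma,z)=t_l(\chi_j(\sigma,z))$, the functions

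$$\psi_l(z)=\frac{\hat c_l(\tau(t',z))-\hat c_l(\tau(t,z))}{\Delta}$$

are therefore uniformly bounded on $Q_j$.

We claim that $\psi_l\to0$ weak-$*$. Let $\omega$ be continuous with compact support in the interior of $Q_j$. The derivative of $\tau$ in a fixed $z$-direction does not vanish. Hence $\tau(\sigma,\cdot)$ pushes the measures $\omega\,dz$ and $\omega\,\partial_\sigma\tau\,dz$ forward to densities $k_0(\sigma,s)$ and $k_1(\sigma,s)$ that are jointly continuous and have bounded support. We obtain

$$\Delta\int\omega\psi_l\,dz=\int e_l(s)\,[k_0(t',s)-k_0(t,s)]\,ds+\int_t^{t'}\!\!\int\phi_l'(s)\,k_1(\sigma,s)\,ds\,d\sigma. \tag{2}$$

The first term is $o(M)$. In the second, $k_1(\sigma,\cdot)\to k_1(t_*,\cdot)$ in $L^1$. Moreover $\phi_l'/\lambda\to0$ weak-$*$, because it is bounded and $\phi_l/\lambda\to0$ uniformly. So the second term is $o(\lambda\delta)$. Both terms are $o(\Delta)$, which proves the claim.

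Let $S_\lambda$ be the set of $z\in Q_j$ for which $\chi_j(t,z)$ and $\chi_j(t',z)$ both lie in $E'$. Its indicator converges in $L^1$ to that of $S=\{z\in Q_j:\chi_j(t_*,z)\in E'\}$. For membership in $E$ this follows from Step 1. For membership in $t_l^{-1}(T_l)$, approximate $\mathbf 1_{T_l}$ in $L^1$ by continuous functions and use that $\tau(\sigma,\cdot)$ pushes $dz$ forward to a uniformly bounded density.

For $z\in S_\lambda$, subtract the equations $G=0$ at the two points and divide by $\Delta$. Uniformly in $z$,

$$p_j(\chi_j(t_*,z))\,h+\sum_{l\ne j}p_l(\chi_j(t_*,z))\,\psi_l(z)=o(1).$$

Multiply by $\mathbf 1_{S_\lambda}$ and pass to the weak limit. This gives $p_j(\chi_j(t_*,z))h=0$ a.e. on $S$. Since $S$ has positive measure, $t_*$ is degenerate, a contradiction. ∎

Lemma 2 does not apply to a network directly. Irregular activations can cancel one another, so its hypothesis may fail. We remove such cancellations algebraically.

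Fix an ultrafilter $\mathcal U$ in the Boolean algebra of measurable subsets of $B$ modulo null sets. Its members have positive measure, it is closed under finite intersections, and it contains each measurable set or its complement. Identify two measurable functions $B\to\mathbb C$ if they agree on a member of $\mathcal U$. The classes form a field $\mathcal F$.

Say that a function has a given form *piecewise* if it has that form on each piece of some countable measurable partition of $B$, up to a null set. Define three kinds of subfield of $\mathcal F$:

- $\mathcal D$ consists of the functions that piecewise agree with $C^1$ functions of $x$.
- $\mathcal L_j$ consists of the functions that are piecewise Borel functions of $t_j$.
- $\mathcal D_j$ consists of the functions that are piecewise $C^1$ functions of $t_j$.

By [6, 3.1.16], replacing "$C^1$" with "Lipschitz" gives the same fields. We have $\mathbb C\subset\mathcal D_j\subset\mathcal D\cap\mathcal L_j$. Each $\mathcal L_j$ is algebraically closed, since a root of a monic polynomial can be chosen as a Borel function of its coefficients.

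We use the usual exhaustion principle. If every positive-measure subset of $E$ contains a positive-measure set on which a function has a given form, then countably many such sets cover almost all of $E$.

**Theorem 1 (Independence of rough neurons):** *For each $j$, let $a_j$ be a finite tuple in $\mathcal L_j$ that is algebraically independent over $\mathcal D_j$. Then the combined tuple $(a_1,\dots,a_J)$ is algebraically independent over $\mathcal D$.*

Proof: Take a counterexample of least total length, with $P(a_1,\dots,a_J)=0$ for a nonzero polynomial $P$ over $\mathcal D$. This length is positive. Ignore the indices whose tuples are empty.

For each $j$, expand $P=\sum_\mu m_{j\mu}X_j^\mu$, where the polynomials $m_{j\mu}$ involve only the variables $X_l$ with $l\ne j$. Among them choose polynomials $e_{j\nu}$ whose values at $a$ form a basis of the $\mathcal L_j$-span of the values $m_{j\mu}(a)$. There is then a tuple $c_j=(c_{j\mu\nu})$ in $\mathcal L_j$ with

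$$m_{j\mu}(a)=\sum_\nu c_{j\mu\nu}\,e_{j\nu}(a). \tag{3}$$

Put $Q_{j\nu}(X_j)=\sum_\mu c_{j\mu\nu}X_j^\mu$, so that

$$P(a_1,\dots,X_j,\dots,a_J)=\sum_\nu e_{j\nu}(a)\,Q_{j\nu}(X_j).$$

By linear independence, $a_j$ is a common zero of the $Q_{j\nu}$. Conversely, any common zero may replace $a_j$ in the relation $P=0$.

*Step 1: the entries of $a_j$ are algebraic over $\mathcal D_j(c_j)$.* Suppose that the first entry $a_{j1}$ is not. Choose a finitely generated subfield $k\subset\mathcal D_j$ over which $(c_j,a_j)$ has the same transcendence degree as over $\mathcal D_j$. Extend a transcendence basis $\beta$ of $k(c_j)/k$ to a transcendence basis $(\beta,a_{j1},\alpha)$ of $k(c_j,a_j)/k$. This basis remains algebraically independent over $\mathcal D_j$.

Choose a constant $\gamma\in\mathbb C$ transcendental over the countable field generated by $k$, $c_j$, $a_j$ and the coefficients of $P$. Since $\mathcal L_j$ is algebraically closed, there is an embedding $k(c_j,a_j)\to\mathcal L_j$ that fixes $k(c_j,\alpha)$ and sends $a_{j1}$ to $\gamma$. Write the image of $a_j$ as $(\gamma,a')$. It is a common zero of the $Q_{j\nu}$, and $a'$ is algebraically independent over $k(\gamma)$.

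The entries of $a'$ are algebraic over $k(\gamma,\beta,\alpha)$. This field is algebraically disjoint from $\mathcal D_j$ over $k(\gamma)$, because $(\beta,\alpha)$ is independent over $\mathcal D_j$. Hence $a'$ is independent over $\mathcal D_j$. By the choice of $\gamma$, substituting $X_{j1}=\gamma$ leaves $P$ nonzero. We have found a shorter counterexample, which is impossible.

*Step 2: the entries of $a_j$ lie in $\mathcal D_j$.* By Step 1 and separability, each entry $a_{js}$ satisfies an equation

$$R_{js}(c_j,a_{js})=0,\qquad \frac{\partial R_{js}}{\partial a_{js}}(c_j,a_{js})\ne0, \tag{4}$$

with $R_{js}$ a polynomial over $\mathcal D_j$. Regard all the equalities in Eqns 3 and 4 as one polynomial system over $\mathcal D$, with unknowns $y_j=(c_j,a_j)$. Let $p_j$ be its Jacobian with respect to $y_j$.

The matrix $p_j$ has no nonzero kernel vector with entries in $\mathcal L_j$. Indeed, $m_{j\mu}$ and $e_{j\nu}$ do not involve $y_j$, and the $e_{j\nu}(a)$ are linearly independent over $\mathcal L_j$. So the rows of Eqn 3 with index $j$ force the $c_j$-components of such a vector to vanish. Eqn 4 then forces the remaining components to vanish.

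Choose representatives of the finitely many elements involved. Consider the sets on which $p_j\,h(t_j)=0$ for some nowhere-zero Borel function $h$. Let $Z_j$ be a countable union of such sets of the largest possible measure. If $Z_j$ belonged to $\mathcal U$, patching the functions $h$ would give a nonzero kernel vector over $\mathcal L_j$. Hence some $E\in\mathcal U$ avoids every $Z_j$ and satisfies the system pointwise.

Every positive-measure subset of $E$ contains a positive-measure set on which the coefficients agree with $C^1$ functions and each $y_j$ is a Borel function of $t_j$. Lemma 2 applies there, after separating real and imaginary parts. By exhaustion, the entries of $y_j$ lie in $\mathcal D_j$. This contradicts the independence of $a_j$ over $\mathcal D_j$. ∎

Theorem 1 says that the non-differentiable parts of different features satisfy no joint relation. We may therefore declare their derivatives to be zero without creating an inconsistency.

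From now on, use the same letters for the subfields of real-valued elements. Each complex field is obtained from its real subfield by adjoining $\sqrt{-1}$, so Theorem 1 still holds. Differentiating piece by piece defines derivations $\partial_q:\mathcal D\to\mathcal F$ and $d_j=d/dt_j:\mathcal D_j\to\mathcal L_j$. They are well defined because Lipschitz functions that agree on a set have equal gradients a.e. on it, and $\nabla t_j\ne0$ a.e.

Choose a transcendence basis $\beta_j$ of $\mathcal L_j/\mathcal D_j$, and extend $d_j$ to a derivation of $\mathcal L_j$ that vanishes on $\beta_j$. By Theorem 1, each $\partial_q$ extends to a derivation of $\mathcal F$ that vanishes on all the $\beta_j$ at once. A derivation in characteristic zero extends uniquely to an algebraic extension. Therefore

$$\partial_q y=(d_jy)\,\partial_qt_j\qquad\text{for every }y\in\mathcal L_j. \tag{5}$$

If $u_i$ is nonconstant on $B$, then for some $j$ we have $u_i\in\mathcal D_j$, $d_ju_i\ne0$ and $v_i\in\mathcal L_j$. Define $r_{i,0}=v_i$ and $r_{i,m+1}=d_jr_{i,m}/d_ju_i$. If $u_i$ is constant, choose any analytic germ $\tilde g_i$ with $\tilde g_i(u_i)=v_i$, and put $r_{i,m}=\tilde g_i^{(m)}(u_i)$. In both cases,

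$$\partial_qr_{i,m}=r_{i,m+1}\,\partial_qu_i\qquad(m\ge0). \tag{6}$$

For a network with smooth activations, repeated use of the chain rule gives $\partial^\alpha F=\Phi_\alpha\big(w,x,(g_i^{(m)}(u_i))_{m\le|\alpha|}\big)$. Here $\Phi_\alpha$ is an integer polynomial that depends only on $n$, $N$ and the multi-index $\alpha$. By Eqn 6 the same computation is valid in $\mathcal F$. The extended derivations are the true ones on $\mathcal D$. So if the encoded function $f$ is $C^k$, its true derivatives satisfy

$$\partial^\alpha f=\Phi_\alpha(w,x,r)\quad\text{in }\mathcal F,\qquad |\alpha|\le k. \tag{7}$$

The $r_{i,m}$ are only formal derivatives, and nothing so far produces convergent Taylor series. The next lemma does this. Write $\mathbb R\{\tau\}$ for the ring of convergent real power series.

**Lemma 3 (Integration along a line):** *Let $K$ be a field of characteristic zero with a derivation $D$. Let $\mathcal A\supset\mathbb Q$ be a $D$-stable subring and $y$ a finite tuple in $K$.*

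*(a) The differential field generated by $\mathcal A$ and $y$ is the fraction field of a $D$-stable ring $\mathcal R$ that contains $y$ and has the form*

$$\mathcal R=\mathcal C[\theta]\cong\mathcal C[\Theta]/(H),\qquad \mathcal C=\mathcal A[Z,\xi,1/c]. \tag{8}$$

*Here $Z=(D^mz)_{m\ge0}$ for a finite tuple $z$, the tuple $\xi$ is finite, and $(Z,\xi)$ is algebraically independent over $\mathcal A$. Also $0\ne c\in\mathcal A[Z,\xi]$, and $H$ is monic with discriminant invertible in $\mathcal C$.*

*(b) Let $\varphi:\mathcal A\to\mathbb R\{\tau\}$ be a homomorphism carrying $D$ to $d/d\tau$, and give each $a\in\mathcal A$ the value $\varphi(a)(0)$. Assign real values to $Z,\xi,\theta$, only finitely many nonzero, so that $c\ne0$ and $H(\theta)=0$. Then $\varphi$ extends to a homomorphism $\mathcal R\to\mathbb R\{\tau\}$ that carries $D$ to $d/d\tau$ and takes these values at $\tau=0$.*

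Proof: (a) Let $z$ be a maximal subtuple of $y$ whose derivatives of all orders are algebraically independent over $\mathcal A$. Every other entry of $y$ satisfies an algebraic differential equation over $\operatorname{Frac}\mathcal A[Z]$. Differentiating one of least order and degree shows that finitely many derivatives of that entry generate all the others rationally. So our field is a finitely generated extension of $\operatorname{Frac}\mathcal A[Z]$.

Choose a transcendence basis $\xi$ and a primitive element $\theta$, with minimal polynomial $H$. Choose $c$ so that $\mathcal C$ contains the coefficients of $H$ and the inverse of its discriminant, and $\mathcal C[\theta]$ contains $y$ and $D\xi$. Then $H'(\theta)$ is a unit of $\mathcal R$. Differentiating $H(\theta)=0$ gives $D\theta\in\mathcal R$.

(b) Let $\varphi(z)$ be the tuple of polynomials with the assigned derivatives at $0$, and let $\varphi(D^mz)$ be its $m$-th derivative. Only finitely many elements of $\mathcal A$ and $Z$ occur in $c$, $H$ and the expression for $D\xi$. Substitute their series.

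The assigned root of $H$ is simple, so $H=0$ defines $\theta$ locally as an analytic function of $(\tau,\xi)$. The expression for $D\xi$ becomes an analytic ordinary differential equation for $\xi$, which we solve with the assigned initial value. By Eqn 8 this defines a homomorphism on $\mathcal R$. The maps $\varphi\circ D$ and $(d/d\tau)\circ\varphi$ agree on $\mathcal A$, $Z$ and $\xi$, hence on $\mathcal C$. Differentiating $H(\theta)=0$ shows that they agree on $\theta$. ∎

**Theorem 2 (Analytic encoding):** *Let a network with weights $w$ encode a real-analytic function $f$ on $\Omega$. Then every point of a dense open subset of $\Omega$ has a neighbourhood on which $f$ is computed exactly by the network with the same weights $w$ and with activations $\tilde g_1,\dots,\tilde g_N$ that are real-analytic on open intervals.*

*Moreover, suppose that $g_i$ is $C^1$ on an open set containing $u_i(\Omega)$ and satisfies there $a(s,g_i)\,g_i'=b(s,g_i)$, where $a,b$ are real polynomials and $a(s,g_i(s))\ne0$. All such activations can be left unchanged.*

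Proof: It suffices to find one such neighbourhood inside each ball $B$ given by Lemma 1.

A nonzero analytic function on $B$ vanishes only on a null set. So the ring $\mathcal A$ generated by $\mathbb R$, the coordinates and all derivatives of $f$ embeds in $\mathcal F$. Choose $\eta\in\mathbb R^n$ outside finitely many proper subspaces, so that $D=\sum_q\eta_q\partial_q$ satisfies $Du_i\ne0$ for every nonconstant $u_i$.

Apply Lemma 3(a) to the tuple of all $v_i$ and all these $1/Du_i$. For nonconstant $u_i$, Eqn 6 gives $r_{i,m+1}=Dr_{i,m}/Du_i$. So $\mathcal R$ contains every $r_{i,m}$, and all the identities of Eqn 7 hold in $\mathcal R$.

Consider the conditions $c\ne0$ and $H(\theta)=0$, together with the formulas expressing the $v_i$ in the generators of $\mathcal R$. These are finitely many conditions on finitely many elements of $\mathcal F$. After choosing representatives, they hold pointwise on a member of $\mathcal U$. Choose a point $x_0$ there.

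Give $\xi$, $\theta$ and the members of $Z$ that occur their values at $x_0$, and give the other members of $Z$ the value zero. Put $\varphi(a)=a(x_0+\tau\eta)$ for $a\in\mathcal A$, and extend $\varphi$ by Lemma 3(b).

For nonconstant $u_i$, the element $Du_i$ is a unit of $\mathcal R$, so $\varphi(u_i)'(0)\ne0$. We can therefore define the analytic germ

$$\tilde g_i=\varphi(v_i)\circ\varphi(u_i)^{-1}.$$

Induction on $m$ gives $\varphi(r_{i,m})=\tilde g_i^{(m)}\circ\varphi(u_i)$. For constant $u_i$ this holds by construction.

Let $\tilde F$ be the output of the network with weights $w$ and activations $\tilde g_i$. By induction on $i$, its weighted inputs at $x_0$ are $\varphi(u_i)(0)$. Applying $\varphi$ to Eqn 7 and setting $\tau=0$ now gives

$$\partial^\alpha\tilde F(x_0)=\Phi_\alpha\big(w,x_0,\varphi(r)(0)\big)=\partial^\alpha f(x_0)\qquad\text{for every }\alpha. \tag{9}$$

Both functions are analytic, so they agree near $x_0$.

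For the last assertion, note that such a $g_i$ is analytic. If $u_i$ is constant, choose $\tilde g_i=g_i$. Otherwise $r_{i,1}=g_i'(u_i)$, so $a(u_i,v_i)\,r_{i,1}=b(u_i,v_i)$ in $\mathcal R$. Applying $\varphi$ shows that $\tilde g_i$ satisfies the same differential equation as $g_i$. Both take the value $v_i(x_0)$ at $u_i(x_0)$, so they agree by uniqueness. ∎

The converse of Theorem 2 is immediate. Given weights therefore encode an analytic function on some open set if and only if they do so with analytic activations. Products, softmax and normalization are built from squares, reciprocals, square roots and exponentials. The last assertion lets us keep all such fixed blocks, including attention layers, and change only the trainable activations.

Note: the proof also covers recurrent networks of Hopfield type with $C^1$ activations, at a $C^1$ equilibrium $u=b+Ax+Wg(u)$ where $I-W\operatorname{diag}(g_i'(u_i))$ is invertible. For constant $u_i$, choose $\tilde g_i$ with the same first derivative as $g_i$. The $\Phi_\alpha$ become rational, with powers of this matrix's determinant as denominators. Include the inverse of the determinant in the tuple $y$, and define the new equilibrium near $x_0$ by the implicit function theorem.

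**Theorem 3 (Memory capacity):** *Let a network with $N$ neurons and $N_w$ nonzero weights encode $f\in C^k(\Omega)$. If*

$$\binom{n+k}{n}>N(k+1)+N_w+n, \tag{10}$$

*then $Q\big((\partial^\alpha f)_{|\alpha|\le k}\big)=0$ on $\Omega$, for a nonzero integer polynomial $Q$ that depends only on $k$ and the architecture. Consequently:*

*(a) The analytic function $\zeta(x,y)=\sum_{m\ge1}x^m/m^y$, $|x|<1$, is not encoded by any network on any open set. Neither is any real entire function whose Taylor coefficients at $0$ are algebraically independent over $\mathbb Q$. In particular, these functions are not finite superpositions of $C^1$ functions of one variable and addition.*

*(b) For fixed $n$, the least size $N+N_w$ of a network encoding a polynomial of degree $k$ with algebraically independent coefficients on some open set is $\Theta(k^{n-1})$.*

Proof: Set the absent weights to zero in the $\Phi_\alpha$ with $|\alpha|\le k$. By Eqn 10 these polynomials outnumber their variables, so they satisfy a nonzero integer relation $Q$. By Eqn 7, the derivatives of $f$ satisfy $Q=0$ on a positive-measure subset of every ball in $\Omega$. Continuity gives the equation throughout $\Omega$.

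Since $n\ge2$, Eqn 10 holds for all large $k$. Ostrowski [5] proved that $\zeta$ satisfies no nontrivial algebraic partial differential equation, which gives the first claim in (a). For the second, the equation extends by analyticity to $\mathbb R^n$, and at $0$ it contradicts algebraic independence.

The same evaluation at $0$ shows that Eqn 10 must fail for the polynomial in (b). This is the lower bound. For the upper bound, choose $\binom{n+k-1}{n-1}$ linear forms whose $k$-th powers span the homogeneous polynomials of degree $k$. By differentiation, their $m$-th powers span those of degree $m$ for each $m\le k$. So one hidden layer with these weighted inputs and polynomial activations suffices. ∎

Eqn 10 is the precise sense in which a neuron stores at most one number per order, and a weight stores one number. It gives only a necessary condition for encoding. Theorem 2 gives an exact criterion, and this criterion is effective.

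**Theorem 4 (Computability of the minimal network):** *There is an algorithm that, given $f\in\mathbb Q[x_1,\dots,x_n]$, computes the least number $N(f)$ of neurons in a network encoding $f$ on some open set.*

Proof: The number is finite by the construction just given. For each $N$, consider the system

$$\partial_qw=\partial_q\eta=0,\qquad \partial_qx_{q'}=\delta_{qq'},\qquad \iota_i\,Du_i=1,\qquad \partial_qv_i=\iota_i\,(Dv_i)\,\partial_qu_i,\qquad F=f(x). \tag{11}$$

The unknowns are $y=(w,\eta,x,v,\iota)$. The expressions $u_i$ and $F$ are those of Eqn 1, and $D=\sum_q\eta_q\partial_q$. Call $N$ *feasible* if Eqn 11 has a solution in an orderable field with $n$ commuting derivations. We use Tarski's theorem [7]: solvability over $\mathbb R$ of a finite rational system of polynomial equations and inequalities is decidable, and it follows from solvability in any ordered field.

*The least feasible number is $N(f)$.* Theorem 2 gives an analytic network with $N(f)$ neurons. None has constant input, since it could then be absorbed into the biases. For a suitable $\eta$, this network solves Eqn 11 in the orderable field of fractions of real-analytic germs.

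Conversely, let $N$ be feasible. Put $r_{i,0}=v_i$ and $r_{i,m+1}=\iota_iDr_{i,m}$. Eqn 6 holds for $m=0$, and comparing $D\partial_qr_{i,m}$ with $\partial_qDr_{i,m}$ gives it inductively for all $m$. So Eqn 7 holds in this field. Apply Lemma 3 to $y$ with $\mathcal A=\mathbb Q$, taking the real values in part (b) from Tarski's theorem. The argument for Eqn 9 produces an analytic network with $N$ neurons and weights $\varphi(w)(0)$ that equals $f$ near $\varphi(x)(0)$.

*Infeasibility has a finite certificate.* Let $\mathcal S$ be the differential $\mathbb Q$-algebra presented by Eqn 11. A ring has a homomorphism to an ordered field if and only if $-1$ is not a sum of squares in it [7]. Any such homomorphism $\psi:\mathcal S\to K$ gives a differential homomorphism

$$s\mapsto\sum_\alpha\psi(\partial^\alpha s)\,X^\alpha/\alpha!$$

into $K[[X_1,\dots,X_n]]$, whose fraction field is orderable. Thus $N$ is infeasible exactly when $-1$ is a sum of squares in $\mathcal S$. Such identities can be enumerated.

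*Feasibility has a finite certificate.* Given a solution, the field generated by $y$ under $D$ is stable under every $\partial_q$, by Eqn 11 and commutation. Lemma 3(a) presents it as $\mathbb Q(Z,\xi)[\Theta]/(H)$. The solution is specified by the finite list

$$H,\quad D\xi,\quad \partial_qz,\quad \partial_q\xi,\quad y,$$

since $D$ shifts the members of $Z$ and $\partial_qD^mz=D^m\partial_qz$.

Conversely, given any such list, we can check four conditions:

- $H$ is irreducible.
- $H$ has a simple real root at some real point where its coefficients are defined. This is equivalent to orderability of the field [7].
- The derivations defined by the list commute on $z$ and $\xi$.
- The tuple $y$ solves Eqn 11.

The third condition implies commutation everywhere. Indeed, $[D,\partial_q]$ vanishes on $Z$ by construction, hence on the whole field. Then $[\partial_q,\partial_{q'}]$ commutes with $D$, so it too vanishes on $Z$ and on the whole field.

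Searching for both kinds of certificate in parallel decides feasibility. Do this for $N=0,1,2,\dots$ until a feasible value appears. ∎

**Previous Works**:

Hilbert [4] stated that some analytic functions of three variables are not superpositions of analytic functions of two. Ostrowski [5] proved that $\zeta$ is not a superposition of analytic functions of one variable and algebraic functions. The count of derivatives in Theorem 3 is theirs, and it has recently been applied to networks in [8]. It needs activations whose number of derivatives grows with the size of the network. Our contribution to that count is Eqn 7, which removes this requirement.

Kolmogorov [2] and Arnold [3] showed that continuous activations are universal, and Fridman [9] made the inner functions Lipschitz. So some hypothesis like assumption 3 is necessary. Vitushkin [10] proved non-representability when the activations have more smoothness per variable than the target, which gives no information about analytic targets.

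The closest results are those of Vitushkin and Henkin [11, 12]. They concern linear superpositions $\sum_jp_j(x,y)\,h_j(t_j(x,y))$, where the continuous $p_j$ and the $C^1$ functions $t_j$ are fixed in advance. For each such choice, some analytic function is not representable. This is sometimes quoted as a statement about general networks, as in [8], but the omitted function depends on the inner functions. In a trained network, the inner functions depend on the target. Kolmogorov's conjecture concerns this second situation; see [12, 13]. Theorem 3(a) proves its part on functions of one variable and addition. Theorem 2 goes further and transfers every local obstruction for analytic activations, including obstructions for particular weights, to all networks satisfying our assumptions.

Several tools come from elsewhere. Averaging along level sets, and working on a compact set that meets each relevant level set substantially, are in the spirit of [12] and of Járai's regularity theory for functional equations [14]. The penalized maximum in Lemma 2 is the doubling of variables familiar from viscosity solutions [15]. Eqn 3 is the usual construction of a field of definition. Lemma 3 is a real version of Seidenberg's embedding argument [16]; see [17] for ordered differential fields and [18] for a modern treatment. To our knowledge, Theorems 1, 2 and 4 are new.

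In machine learning, Girosi and Poggio [19] argued that the irregularity of Kolmogorov's functions makes his theorem unsuitable for learning. The dimension-free approximation rate for Kolmogorov–Arnold networks [20] assumes that the target has a smooth representation of some width and depth. Theorem 2 shows that, for analytic targets, this assumption is locally the same at every order of smoothness from $C^1$ upward. Theorem 3 shows that it can fail at every width and depth.

**Conclusion**

Within our assumptions, an analytic function is locally encoded by given weights exactly when it is encoded by those weights with analytic activations. Extra roughness saves neither a neuron nor a connection. This gives a converse of the kind sought in [1], a bound on the memory of each neuron, and an algorithm for the smallest network encoding a rational polynomial.

The results have three limits. They concern exact representation and say nothing about training. The analytic activations are obtained locally on a dense open set, and need not join into global analytic functions. Finally, we do not treat general Lipschitz activations, or trainable gates with several inputs, which appear in the three-variable part of Kolmogorov's conjecture. In both of those settings the dichotomy of Lemma 1 can fail.
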